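\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}

\noindent THE MAXIMUM OF AN ADDITIVE REGRESSION FUNCTION:\\
EXACT MINIMAX CONSTANTS IN GROWING DIMENSION

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

We find the exact asymptotic minimax risk for estimating the maximum of an additive regression function with H\"older components. The smoothness is arbitrary, the design is unknown and dependent, and the dimension $d$ may grow up to the limit of mean square consistency, apart from logarithms. The risk is the sum of the $d$ univariate risks: averaging over the components does not even improve the constant. Testing $m=0$ in the uniform norm behaves differently. We find its exact separation constant, which decreases to zero as $\log d/\log n$ increases to a critical value. This gain disappears entirely under a slight enlargement of the null hypothesis.

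\section{Introduction}

Let $({\bf X},Y)$ take values in $[0,1]^d\times\mathbb R$, and suppose that its regression function is additive,
$$m({\bf x})=\mu+\sum_{l=1}^d m_l(x_l),\qquad Em_l(X_l)=0 .$$
For fixed $d$, Stone (1985) showed that $m$ can be estimated at the univariate rate. Debbarh (2007) obtained a uniform law of the logarithm for the marginal integration estimator, in which the constant for the whole fit is the sum of the constants for the components. Behind that result lies the identity
\begin{equation}\label{max}
M(m):=\max_{\bf x}m({\bf x})=\mu+\sum_{l=1}^d\max_{x}m_l(x).
\end{equation}
The number $M(m)$, the best attainable mean response, is a single real parameter and a sum of $d$ terms. One may therefore hope that the errors in these terms cancel in part, once the upward bias of the empirical maxima has been corrected. We ask whether they can be made to cancel.

For $d=1$, the exact constant for estimation in the uniform norm is due to Korostelev (1993) and Donoho (1994), and under random design to Bertin (2004) and Ga\"{\i}ffas (2007). In white noise, Lepski (1993) found the constant for the maximum when the smoothness $\beta$ is at most $1$, and Lepski and Tsybakov (2000) found the constant for testing in the uniform norm. Bertin (2004) also treated uniform estimation of additive functions in white noise for fixed $d$. For oracle results on individual components see Horowitz, Klemel\"a and Mammen (2006) and Gregory, Mammen and Wahl (2021), and for confidence bands see Kim and Choi (2026). For growing $d$, minimax results are available in the $L_2$ norm: see Gayraud and Ingster (2012) and Kotekal and Gao (2023) for testing, and Ferrere, Gamboa and Loubes (2026) for estimation.

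In this paper we show that no cancellation is possible in estimating $M(m)$. For example, with $L$-Lipschitz components, uniform design and noise variance $\sigma^2$, the minimax risk is asymptotic to
$$\frac d2\Big(\frac{L\sigma^2\log n}{n}\Big)^{1/3}\qquad\mbox{for all } 1\le d\le \frac{n^{2/3}}{(\log n)^2}.$$
For $\beta>1$ our constant appears to be new even when $d=1$. We also show that cancellation does occur in testing $m=0$, and we find its exact amount. Consequently, when $d$ is a power of $n$, the risk for $M(m)$ cannot be obtained by the usual comparison of $m=0$ with hidden bumps.

Our lower bound instead gives each component a random number of bumps, and matches the moments of this number under two priors. Moment matching for nonsmooth functionals goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see Kania et al.\ (2025) for its use with enlarged null hypotheses. The version needed here comes from complexity theory. The OR function is not close to a polynomial of low degree (Nisan and Szegedy, 1994), so it separates two laws on the cube which have the same low order marginals (Bogdanov et al., 2016).

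\section{Main results}

We observe $n$ independent copies $({\bf X}_i,Y_i)$ of $({\bf X},Y)$, where $Y=m({\bf X})+\sigma\varepsilon$ and $\varepsilon$ is standard normal and independent of ${\bf X}$. The numbers $\sigma,\beta,L,Q>0$ are fixed and known. Let $k$ be the largest integer strictly below $\beta$, and put
$$\gamma=\frac{\beta}{2\beta+1},\qquad \lambda=\frac{\log n}{2\beta+1}.$$
The class $\mathcal A$ consists of the additive functions, with arbitrary $\mu$, such that for all $l$
$$|m_l^{(k)}(x)-m_l^{(k)}(y)|\le L|x-y|^{\beta-k},\qquad \max m_l-\min m_l\le Q .$$
Both $d$ and the law of ${\bf X}$ may depend on $n$. Write $f_l$ and $f_{lj}$ for the densities of $X_l$ and $(X_l,X_j)$. We assume that there are constants $0<b<B$ and a fixed modulus of continuity such that the following hold.

\medskip
\noindent $(F.1)$ \ $b\le f_l\le B$, and every $f_l$ has this modulus of continuity.

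\noindent $(F.2)$ \ $\sum_{j\ne l}\delta_{lj}\le B$ for all $l$, where $\delta_{lj}=\sup_{x,y}|f_{lj}(x,y)-f_l(x)f_j(y)|$.

\noindent $(F.3)$ \ For all centred square integrable $g_j=g_j(X_j)$ and all $l$,
$$E\Big(\sum_j g_j\Big)^2\ge b\sum_jEg_j^2,\qquad E\Big[\Big(\sum_{j\ne l}g_j\Big)^2\Big|X_l\Big]\le B\sum_jEg_j^2 .$$
\noindent $(H)$ \ \ $1\le d\le n^{2\gamma}/(\log n)^2$.

\medskip
\noindent For fixed $d$, any continuous positive joint density satisfies $(F.1)$--$(F.3)$. In any dimension, $(F.2)$ and $(F.3)$ hold for independent covariates. They also hold for a Markov chain whose initial and transition densities lie between two positive constants. The minimax mean square error for $m$ has order $dn^{-2\gamma}$, so $(H)$ is the condition for consistency up to a logarithmic factor.

Let $\Sigma$ be the set of functions on $\mathbb R$ with $|g^{(k)}(x)-g^{(k)}(y)|\le|x-y|^{\beta-k}$. Put $\mathcal N_0=\{0\}$, $\mathcal N_1=\{g\in\Sigma:g\le0\}$ and
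$$A_i=\sup\{g(0):\ g\in\Sigma,\ g_0\in\mathcal N_i,\ \|g-g_0\|_2\le1\},\qquad i=0,1 .$$
Here $A_0$ is the optimal recovery constant of Donoho (1994), and $A_1$ is a modulus between two classes in the sense of Cai and Low (2004). We shall see that $A_0\le A_1\le2^{1/(2\beta+1)}A_0<\infty$, and that
\begin{equation}\label{A}
A_1=A_0=\Big(\frac{(\beta+1)(2\beta+1)}{4\beta^2}\Big)^{\gamma}\ \ (\beta\le1),\qquad A_1=2^{1/(2\beta+1)}A_0\ \ (\beta>2).
\end{equation}
All results are on the scale
$$U=\sum_{l=1}^du_l,\qquad u_l=L^{1/(2\beta+1)}\Big(\frac{2\sigma^2\lambda}{nf_l^*}\Big)^{\gamma},\qquad f_l^*=\min f_l .$$

We next define the estimators. A smooth function $K$ with support in some $[-R,R]$ is a {\it kernel of type $(i,\epsilon)$} if there are $a_-,a_+\ge0$ such that

\medskip
\noindent $(K.1)$ \ $|\int Kg-g(0)|\le a_-$ for all $g\in\Sigma$;

\noindent $(K.2)$ \ if $i=1$, then $\int Kg\le a_++\max_{[-R,R]}g$ for all $g\in\Sigma$;

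\noindent $(K.3)$ \ $a_-+a_++\|K\|_2\le A_i+\epsilon$.

\medskip
\noindent Such kernels exist by Lemma \ref{ker} below. Since $\Sigma$ contains the constants, $\int K=1$.

Divide $[0,1]$ into $J=\lceil n^{1/(2\beta+1)}\rceil$ equal bins. Let $V$ be the space of functions which are polynomials of degree at most $k$ on each bin, and $\mathbb V$ the space of additive functions with components in $V$. Put
$$s=\sqrt{J/n},\qquad T=\frac1{s\log n},\qquad I=\Big[\frac{\lceil\log n\rceil}J,\ 1-\frac{\lceil\log n\rceil}J\Big].$$
Split the sample into parts $S_1,S_2,S_3$, the first two of size $n_0=\lfloor n/\log\log n\rfloor$. Let $\widetilde m=\sum_j\widetilde m_j$ be a least squares fit over $\mathbb V$ on $S_1$. For $i\in S_3$, take the partial residual $Y_i-\sum_{j\ne l}\widetilde m_j(X_{ij})$, subtract the mean of the same quantity over $S_2$, and project the result on $[-T,T]$. Call it $Z_{il}$. Let $\Pi_l$ denote least squares fitting over $V$ at the points $(X_{il})_{i\in S_3}$, and put $\check m_l=\Pi_lZ_{\cdot l}$.

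Estimate $f_l^*$ by the lowest height of the histogram of these points on the $J$ bins, projected on $[b,B]$. Substitution gives $\widehat u_l$ and $\widehat U$. As in Horowitz, Klemel\"a and Mammen (2006), we smooth a second time. With $h_l=(\widehat u_l/L)^{1/\beta}$, set
$$\widehat m_l(x)=\int K(t)\,\check m_l(x+h_lt)\,dt\ \ (x\in I),\qquad \widehat m_l(x)=\check m_l(x)\ \ (x\notin I).$$
Finally, writing $\overline Y$ for the sample mean and $[\cdot]_0^Q$ for projection on $[0,Q]$, define
$$\widehat m=\overline Y+\sum_l\widehat m_l,\qquad \widehat M=\overline Y+\sum_l\big[\sup\widehat m_l\big]_0^Q-\frac{\|K\|_2+a_+-a_-}{2}\,\widehat U .$$

In the theorems below, the lower bounds hold for procedures which know the law of ${\bf X}$. The upper bounds are attained without this knowledge.

\begin{theorem}\label{th1}
Under $(F.1)$--$(F.3)$ and $(H)$, for every $\beta>0$, as $n\to\infty$,
$$\frac1U\,\inf_{M^*}\ \sup_{m\in\mathcal A}E_m|M^*-M(m)|\longrightarrow\frac{A_1}2 ,$$
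where the infimum is over all estimators. With a kernel of type $(1,\epsilon)$, the maximal risk of $\widehat M$ is at most $(A_1+\epsilon+o(1))U/2$. The same limit holds for the estimation of $\|m\|_\infty$.
\end{theorem}

For testing, define for $\eta\ge0$ and $c>0$
$$\mathcal R_n(\eta,c)=\inf\Big\{\sup_{\|m\|_\infty\le\eta U}\mathbb P_m(\mbox{reject})+\sup_{\|m\|_\infty\ge cU}\mathbb P_m(\mbox{accept})\Big\},$$
where the infimum is over all tests and $m$ ranges over $\mathcal A$. Let
$$\varrho(\kappa)=\begin{cases}(\sqrt{1+\kappa}-\sqrt\kappa)^2,&0\le\kappa\le1/3,\\ (1-\kappa)/2,&1/3\le\kappa\le1,\\ 0,&\kappa\ge1 .\end{cases}$$
After a change of parameters, this is the detection boundary for sparse normal means of Ingster (1997) and Donoho and Jin (2004).

\begin{theorem}\label{th2}
Assume $(F.1)$--$(F.3)$, $(H)$ and $(2\beta+1)\log d/\log n\to\kappa$. Then
$$\mathcal R_n(0,c)\to1\ \mbox{ if }c<A_0\varrho(\kappa)^\gamma,\qquad \mathcal R_n(0,c)\to0\ \mbox{ if }c>A_0\varrho(\kappa)^\gamma .$$
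\end{theorem}

\begin{theorem}\label{th3}
Assume $(F.1)$--$(F.3)$ and $(H)$. Let $\eta_n\to0$ with $\log(1/\eta_n)=o(\log n)$. Then
$$\mathcal R_n(\eta_n,c)\to1\ \mbox{ if }c<A_0,\qquad \mathcal R_n(\eta_n,c)\to0\ \mbox{ if }c>A_0 .$$
\end{theorem}

\section{Application}
\subsection{Confidence intervals and bands}

Debbarh (2007) used his limit law to form bands of asymptotic level 100\%. We obtain intervals and bands of that level in growing dimension, together with lower bounds at fixed levels. Call an interval for $M(m)$, or a band for $m$, {\it honest} if its coverage is at least $1-\alpha$ for every $m\in\mathcal A$. Let $\mathcal A(d_0)$ be the set of $m\in\mathcal A$ with at most $d_0$ nonconstant components.

\begin{corollary}\label{cor}
Assume $(F.1)$--$(F.3)$ and $(H)$, and fix $\epsilon>0$ and $0<\alpha<1/2$.

(a) With kernels of types $(1,\epsilon)$ and $(0,\epsilon)$ respectively, the interval $\widehat M\pm(A_1/2+\epsilon)\widehat U$ and the band $\widehat m\pm(A_0+2\epsilon)\widehat U$ have coverage tending to $1$, uniformly over $\mathcal A$.

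(b) Every honest interval satisfies
$$\liminf_n\sup_{m\in\mathcal A}\mathbb P_m\{\mbox{length}\ge(A_1-\epsilon)U\}\ge1-2\alpha .$$

(c) If $1\le d_0\le d$ and $\log(d/d_0)=o(\log n)$, every honest band satisfies
$$\liminf_n\sup_{m\in\mathcal A(d_0)}\mathbb P_m\{\mbox{maximal width}\ge(A_0-\epsilon)U\}\ge1-2\alpha .$$
\end{corollary}

Thus, to first order, a 95\% interval for the maximum cannot be uniformly shorter than a 100\% interval. By (c), an honest band can gain at most a factor $2$ over the band in (a), even on classes where the proportion of nonconstant components tends to zero.

\section{Proofs}

By rescaling we take $\sigma=1$. Put $\psi=(\log n/n)^\gamma$ and $h=\psi^{1/\beta}$. Throughout, $n$ is large, and constants $C$ and remainder terms are uniform in $l$ and in $m\in\mathcal A$. We shall use
$$U\asymp d\psi,\quad J^{-\beta}\asymp s\asymp\frac{\psi}{(\log n)^\gamma},\quad Jh\asymp(\log n)^{1/(2\beta+1)},\quad d\psi^2\le\frac1{\log n}.$$
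For $r>0$, the height $r^\gamma u_l$ and the bandwidth $h_l(r)=(r^\gamma u_l/L)^{1/\beta}$ satisfy
\begin{equation}\label{scale}
nf_l^*\,(r^\gamma u_l)^2\,h_l(r)=2r\lambda .
\end{equation}
We write $P$ for integration with respect to the law of ${\bf X}$, and $P_1,P_3$ for the empirical means over $S_1,S_3$. For centred $g_j$, conditions $(F.1)$ and $(F.2)$ give $|E(g_j(X_j)|X_l)|\le C\delta_{lj}(Pg_j^2)^{1/2}$ when $j\ne l$. Hence, with $\Delta=\sum_jPg_j^2$,
\begin{equation}\label{cross}
P\Big(\sum_jg_j\Big)^2\le C\Delta,\qquad \sum_l\Big\|E\Big(\sum_{j\ne l}g_j\Big|X_l\Big)\Big\|_\infty\le C\sqrt{d\Delta}.
\end{equation}
The theorems rest on three lemmas.

\begin{lemma}\label{ker}
Let $i\in\{0,1\}$ and $\epsilon>0$. There are compactly supported $\phi_1\in\Sigma$ and $\phi_0\in\mathcal N_i$ with $\|\phi_1-\phi_0\|_2\le1$ and $\phi_1(0)\ge A_i-\epsilon$. There is a kernel of type $(i,\epsilon)$. Moreover, (\ref{A}) holds.
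\end{lemma}

Let $\overline m_l(x)=\int K(t)m_l(x+h_lt)dt$ on $I$, and $\overline m_l=m_l$ elsewhere. We may extend $m_l$ to $\mathbb R$ with the same H\"older constant, by continuing $m_l^{(k)}$ by constants. Also $[x-Rh_l,x+Rh_l]\subset[0,1]$ for $x\in I$. So $(K.1)$ and $(K.2)$ give
\begin{equation}\label{bias}
|\overline m_l-m_l|\le a_-\widehat u_l,\qquad\mbox{and, if }i=1,\quad \overline m_l\le\max m_l+a_+\widehat u_l .
\end{equation}

\begin{lemma}\label{up}
Let $x_1,\dots,x_d\in[0,1]$ be nonrandom points, possibly depending on $m$ and $n$. There are an event $\mathcal E$ of probability $1-O(1/n)$ and variables $\rho_l\ge0$ with $\sum_lE(\rho_l;\mathcal E)=o(U)$ such that, on $\mathcal E$, we have $\widehat u_l=(1+o(1))u_l$ and
$$\|\widehat m_l-\overline m_l\|_\infty\le\|K\|_2\widehat u_l+\rho_l,\qquad |\widehat m_l(x)-\overline m_l(x)|\le\rho_l\ \mbox{ if }x=x_l\mbox{ or }x\notin I .$$
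\end{lemma}

\begin{lemma}\label{low}
Let $i\in\{0,1\}$, $0<c<A_i$, and $\eta_n\to0$ with $\log(1/\eta_n)=o(\log n)$. There are priors $\pi_0,\pi_1$ on $\mathcal A$ such that the total variation distance between the two laws of the sample tends to $0$, and
$$M(m)\ge cU\quad\pi_1\mbox{-a.s.},\qquad \int M(m)_+\,d\pi_0\le C\eta_nU .$$
If $i=0$, then also $\int\|m\|_\infty d\pi_0\le C\eta_nU$, and the mean number of nonconstant components under $\pi_0$ is at most $\eta_nd$.
\end{lemma}

\subsection{Proof of Lemma \ref{ker}}

A function in $2\Sigma$ whose norm in $L_2[-1,1]$ is at most $1$ has bounded Taylor coefficients at $0$ up to order $k$. In particular $A_0<\infty$. By scaling, the supremum of $\phi(0)$ over $\phi\in2\Sigma$ with $\|\phi\|_2\le1$ is $A^*=2^{1/(2\beta+1)}A_0$. Since $g(0)\le(g-g_0)(0)$ for $g_0\in\mathcal N_1$, we have $A_0\le A_1\le A^*$.

\medskip
\noindent{\bf Compact support.} Let $\langle x\rangle=\sqrt{1+x^2}$ and $\chi(x)=\chi_0(\eta\log\langle x\rangle)$, where $0<\eta<1$ and $\chi_0$ is smooth and compactly supported, with $0\le\chi_0\le1=\chi_0(0)$. Fix $g\in\Sigma$. With constants depending on $g$, we have $|g^{(j)}|\le C\langle x\rangle^{\beta-j}$ for $j\le k$, and $|\chi^{(j)}|\le C\eta\langle x\rangle^{-j}$ for $1\le j\le k+1$.

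By the Leibniz formula, the derivative of $(g\chi)^{(k)}-g^{(k)}\chi$ is bounded by $C\eta\langle x\rangle^{\beta-k-1}$. Its increments are therefore at most $C\eta|x-y|^{\beta-k}$. For $|x|\le|y|$, the increment of $g^{(k)}\chi$ is at most
$$|x-y|^{\beta-k}+C\eta\langle x\rangle^{\beta-k}\log\Big(1+\frac{|x-y|}{\langle x\rangle}\Big)\le(1+C\eta)|x-y|^{\beta-k}.$$
Thus $g\chi/(1+C\eta)\in\Sigma$. Apply this operation, with small $\eta$ and a common $C$, to a nearly extremal pair $(g,g_0)$. This gives $\phi_1$ and $\phi_0$.

\medskip
\noindent{\bf The constants.} If $\beta\le1$, then $|g-g_0|\ge(g(0)-|x|^\beta)_+$. Equality holds for $g_0=0$ and $g=(a-|x|^\beta)_+$, and integration gives the first part of (\ref{A}).

If $\beta>2$, take a compactly supported $\phi\in2\Sigma$ with $\|\phi\|_2\le1$ and $\phi(0)$ close to $A^*$. Put $p(x)=(\phi(0)+\phi'(0)x)/2-\|\phi''\|_\infty x^2$. Then $g=p+\phi/2\in\Sigma$, $g_0=p-\phi/2\in\mathcal N_1$ and $g(0)=\phi(0)$. Hence $A_1=A^*$.

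\medskip
\noindent{\bf The kernel.} Define $\omega_R(t)$ like $A_i$, but under the constraint $\|g-g_0\|_{L_2[-R,R]}\le t$, and with $g_0\le0$ required only on $[-R,R]$ when $i=1$. We claim that $\omega_R(1)\to A_i$ as $R\to\infty$. Take nearly extremal pairs with $g(0)\ge0$. The differences $g-g_0$ have bounded Taylor coefficients at $0$, so the Arzel\`a--Ascoli theorem and Fatou's lemma apply to them. This proves the claim for $i=0$, and also for $i=1$, $\beta>2$, where $A_1=A^*$. For $i=1$ and $\beta\le2$, the values $g_0(0)$ are bounded. If $k=1$, the inequalities $g_0(\pm1)\le0$ also bound $g_0'(0)$. So the pairs themselves have an admissible limit along a subsequence, which proves the claim.

Fix $R$ with $\omega_R(1)\le A_i+\epsilon/2$. The function $\omega_R$ is finite, concave and nondecreasing. If $t\ge0$ is a supergradient at $1$, then for all $g\in\Sigma$ and all permitted $g_0$,
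$$g(0)-t\|g-g_0\|_{L_2[-R,R]}\le\omega_R(1)-t .$$
The ball of radius $t$ in $L_2[-R,R]$ is weakly compact. By the minimax theorem, it contains a function $K$ with
$$\sup_g\Big(g(0)-\int Kg\Big)+\sup_{g_0}\int Kg_0\le\omega_R(1)-t .$$
Call the two suprema $a_-$ and $a_+$. The symmetry of $\Sigma$ gives $(K.1)$, the choice $g_0=g-\max_{[-R,R]}g$ gives $(K.2)$, and $(K.3)$ holds with $\epsilon/2$.

Finally, convolve $K$ with a smooth compactly supported kernel of order $k$ and small bandwidth $\eta$. This changes $\int Kg$ by $O(\eta^\beta)$ uniformly over $\Sigma$, and changes $\|K\|_2$ by $o(1)$. After enlarging $R$ we have a kernel of type $(i,\epsilon)$. $\square$

\subsection{Proof of Lemma \ref{up}}

\noindent{\bf Part 1. The design.} By $(F.1)$ and $(F.3)$, $\|v\|_\infty^2\le CdJ\,Pv^2$ for $v\in\mathbb V$. By $(H)$, $n_0/(dJ)\ge(\log n)^2/(C\log\log n)$. Apply Fact 1 of the Appendix to an orthonormal basis of $\mathbb V$. It shows that the event
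$$\mathcal D=\{|P_jv^2-Pv^2|\le(\log n)^{-1/4}Pv^2\ \mbox{ for all }v\in\mathbb V,\ j=1,3\}$$
has probability $1-O(1/n)$. Let $\mathcal D_0$ be the part of this condition which concerns $S_1$. Let $\mathcal D_l$ be the part which concerns $S_3$ and functions of $x_l$ alone. Set $\mathcal E=\mathcal D\cap\{\max_i|\varepsilon_i|\le T/2-Q\}$.

Taking indicators of bins for $v$, we see that on $\mathcal D_l$ each bin contains at most $Cn/J$ points, and that $\widehat u_l=(1+o(1))u_l$. Let $p$ range over the Legendre polynomials of degree at most $k$ on the individual bins, normalized by $\|p\|_\infty=1$. On $\mathcal D_l$, their Gram matrix under $P_3$ is block diagonal, with eigenvalues at least $1/(CJ)$. Hence for every vector $z$
\begin{equation}\label{proj}
\|\Pi_lz\|_\infty\le Cs^2\max_p\Big|\sum_{i\in S_3}p(X_{il})z_i\Big|\le C\max_i|z_i| .
\end{equation}
Taylor approximation now gives $\|\Pi_lm_l-m_l\|_\infty\le Cs$.

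For $a\in L_2[0,1]$, define $w_a\in V$ by $P_3(w_av)=\int av$ for all $v\in V$, where $P_3$ acts on the $l$th coordinate. Then $\int a\,\Pi_lz=P_3(w_az)$, and $w_a$ vanishes on every bin on which $a$ vanishes. Since $P_3w_a^2=\int aw_a\le\|a\|_2(Pw_a^2/f_l^*)^{1/2}$, we obtain on $\mathcal D_l$
\begin{equation}\label{var}
P_3w_a^2\le(1+o(1))\|a\|_2^2/f_l^* .
\end{equation}

\medskip
\noindent{\bf Part 2. The other components.} By Taylor approximation and (\ref{cross}), there is $v\in\mathbb V$ with $P(m-v)^2\le CdJ^{-2\beta}$. On $\mathcal D_0$ we have $P(\widetilde m-v)^2\le2P_1(\widetilde m-v)^2$, and $\widetilde m-v$ is the empirical projection of $m-v+\varepsilon$. Therefore
\begin{equation}\label{pilot}
E\big(P(\widetilde m-m)^2;\mathcal D_0\big)\le Cd(J^{-2\beta}+J/n_0)=o(d\psi^2).
\end{equation}
Let $g_j$ be the centred version of $m_j-\widetilde m_j$, and $\Delta=\sum_jPg_j^2$. By $(F.3)$, $E(\Delta;\mathcal D_0)=o(d\psi^2)=o(1/\log n)$.

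Before projection on $[-T,T]$, the residual equals $W_i+G_i$, where
$$W_i=m_l(X_{il})+\varepsilon_i,\qquad G_i=e_l+\sum_{j\ne l}g_j(X_{ij}),$$
and $-e_l$ is the mean of $m_l+\varepsilon+\sum_{j\ne l}g_j$ over $S_2$. Thus $E(e_l^2;\mathcal D_0)\le C/n_0$. Put $G_i^*=(Z_{il}-W_i){\bf 1}\{|W_i|\le T/2\}$, so that $Z_{il}=W_i+G_i^*$ on $\mathcal E$. The number $G_i^*$ lies between $0$ and $G_i$, is bounded by $2T$, and equals $G_i$ when $|W_i|,|G_i|\le T/2$.

Condition on $S_1$, $S_2$ and $(X_{il})_{i\in S_3}$. This determines $\mathcal D_0\cap\mathcal D_l$ and makes the $G_i^*$ independent. By $(F.3)$, the conditional second moments of $G_i$ and $G_i^*$ are at most $v_l=2e_l^2+2B\Delta$. The conditional means of the $G_i^*$ are bounded in absolute value by
$$b_l=|e_l|+\Big\|E\Big(\sum_{j\ne l}g_j\Big|X_l\Big)\Big\|_\infty+\frac{2v_l}T+\frac{\sqrt{v_l}}n .$$
By (\ref{proj}) and Fact 2, on $\mathcal D_l$ the conditional expectation of $\|\Pi_lG^*\|_\infty$ is at most
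$$C\big(b_l+s\sqrt{v_l\log n}+s^2T\log n\big).$$
Now $E(v_l;\mathcal D_0)=o(1/\log n)$, $1/T=s\log n$ and $s=o(\psi)$. Summing over $l$ and using (\ref{cross}), we find, with $\xi_l=\Pi_l\varepsilon$,
\begin{equation}\label{oracle}
\sum_lE\big(\|\check m_l-m_l-\xi_l\|_\infty;\mathcal E\big)=o(U).
\end{equation}

\medskip
\noindent{\bf Part 3. The noise.} Condition on a design in $\mathcal D$. The first bound in (\ref{proj}) holds bin by bin. So, by Fact 2, the expected supremum of $|\xi_l|$ over $N\ge2$ bins is at most $Cs\sqrt{\log N}$. Outside $I$ this is $O(s\sqrt{\log\log n})=o(\psi)$.

On $I$, put $\zeta_l(x)=\int K(t)\xi_l(x+h_lt)dt$. By (\ref{var}) and (\ref{scale}), its standard deviation is at most $(1+o(1))\|K\|_2\widehat u_l/\sqrt{2\lambda}$. In particular $E|\zeta_l(x)|=o(\psi)$ at each point of $I$.

The function $\zeta_l$ is Lipschitz with constant $C\|\xi_l\|_\infty/h$. Passing to a grid of mesh $h/\log n$ therefore changes its supremum by $O(s)$ in mean. The grid has $e^{(1+o(1))\lambda}$ points, and Fact 2 gives
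$$E\Big(\sup_I|\zeta_l|-\|K\|_2\widehat u_l\Big)_+=o(\psi).$$
Together with (\ref{oracle}), these bounds prove the lemma. $\square$

\subsection{Proof of Lemma \ref{low}}

\noindent{\bf Part 1. Reduction to independent observations.} Fix $0<r<r'$ and a pair $\phi_0,\phi_1$ from Lemma \ref{ker}. Choose $R$ so large that both functions vanish outside $[-R,R]$ and $(2R)^{\beta-k}\ge2\max_j\|\phi_j^{(k)}\|_\infty$. Let $N=\lfloor J/(\log n)^2\rfloor$, so that $Nh\to0$ and $\log N\sim\lambda$.

For each $l$, take $N$ consecutive cells of length $4Rh_l(r)$ in $[0,1]$ whose union contains a minimizer of $f_l$. Let $x_{lj}$ be their centres, and put
$$\Psi_{lj}(x)=r^\gamma u_l\,(\phi_1-\phi_0)\Big(\frac{x-x_{lj}}{h_l(r)}\Big).$$
For $\omega\in\{0,1\}^{d\times N}$, define
$$m_\omega({\bf x})=\sum_{l,j}r^\gamma u_l\,\phi_0\Big(\frac{x_l-x_{lj}}{h_l(r)}\Big)+\sum_{l,j}\omega_{lj}\big(\Psi_{lj}(x_l)-P\Psi_{lj}\big).$$
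Up to an additive constant, each cell carries a scaled copy of $\phi_0$ or $\phi_1$. The choice of $R$ ensures the H\"older condition between different supports, so $m_\omega\in\mathcal A$.

Call $l$ {\it active} if $\omega_{lj}=1$ for some $j$. The centring terms of an active component total $O(N\psi h)=o(\psi)$. Therefore
\begin{equation}\label{active}
M(m_\omega)\ge(r^\gamma\phi_1(0)-o(1))U\quad\mbox{if every $l$ is active.}
\end{equation}
Since $\phi_0\le0$, $M(m_\omega)$ is at most $C\psi$ times the number of active components. If $i=0$, the same bound holds for $\|m_\omega\|_\infty$, and inactive components vanish.

Consider the covariance matrix of the variables $\Psi_{lj}(X_l)$. For fixed $l$ the supports are disjoint. So, by $(F.1)$ and (\ref{scale}), each diagonal block has norm at most $(2r+o(1))\lambda/n$. By $(F.2)$, the absolute sum of the remaining entries in any row is at most $CN\psi^2h^2=o(\lambda/n)$.

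Let $\mathbf B$ be the $n\times dN$ matrix with entries $\Psi_{lj}(X_{il})-P\Psi_{lj}$. Its rows have squared length at most $Cd\psi^2\le C/\log n$. By Fact 1, with probability tending to $1$,
$$\|\mathbf B\|^2\le\tau^2:=2r'\lambda .$$
Let $y=\tau\omega+z$, and let $z\in\mathbb R^{dN}$ and $z'\in\mathbb R^n$ be independent standard normal vectors. On the event above, given the design, the vector
$$\tau^{-1}\mathbf By+({\rm Id}-\tau^{-2}\mathbf B\mathbf B^T)^{1/2}z'$$
has law $N(\mathbf B\omega,{\rm Id})$. This is the law of the responses after subtraction of the known first sum in $m_\omega$. So, for any two priors on $\omega$, the total variation distance between the laws of the sample is at most that between the laws of $y$, plus $o(1)$.

\medskip
\noindent{\bf Part 2. One bump.} On $N'$ coordinates of $y$, let $Q_0$ be the standard normal law. Let $Q_1$ be the law obtained by adding $\tau$ to one uniformly chosen coordinate. The likelihood ratio $\Lambda$ is the mean of the $N'$ variables $e^{\tau y_j-\tau^2/2}$. If $\log N'\sim\lambda$ and $1<p\le2$, Fact 3 gives
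\begin{equation}\label{lr}
E_{Q_0}|\Lambda-1|^p\le8N'^{\,1-p}e^{p(p-1)\tau^2/2}=\exp\{-[(p-1)(1-pr')+o(1)]\lambda\}.
\end{equation}
Now choose $r<r'<1$ and $\phi_1$ with $r^\gamma\phi_1(0)>c$. Taking $p<1/r'$, we see that the total variation distance $\delta$ between $Q_0$ and $Q_1$ is at most $n^{-c_0}$, where $c_0>0$ depends only on $r'$ and $\beta$. Fix an integer $q>1/c_0$.

\medskip
\noindent{\bf Part 3. The number of bumps.} Put $F=1+\lceil2^q/\eta_n\rceil$ and $H=qF=n^{o(1)}$. Lagrange interpolation at $t_0=1$ and $t_j=jF$, $1\le j\le q$, gives $p(0)=\sum_j\ell_jp(t_j)$ for all polynomials $p$ of degree at most $q$, where
$$\ell_0>0,\qquad |\ell_j|=\binom qj\frac1{jF-1}\quad(1\le j\le q).$$
Consider the signed measure with mass $1$ at $0$ and mass $-\ell_j$ at $t_j$. Its positive and negative parts have equal mass, at most $1+\eta_n$. After normalization they become laws $\nu_0,\nu_1$ on $\{0,\dots,H\}$ with the same first $q$ moments, and
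$$\nu_0\{0\}\ge1-\eta_n,\qquad \nu_1\{0\}=0 .$$

In each component, form $H$ disjoint blocks of $N'=\lfloor N/H\rfloor$ cells. Under $\pi_a$, $a=0,1$, do the following independently for each $l$. Draw $t$ from $\nu_a$, select $t$ blocks uniformly at random, and put $\omega_{lj}=1$ at one uniform cell in each selected block. All other $\omega_{lj}$ are zero. Under $\pi_1$ every component is active. Under $\pi_0$ each is active with probability at most $\eta_n$. By Part 1, it only remains to compare the laws of $y$.

Given $t$, the probability that $j$ prescribed blocks are all selected is
$$\frac{t(t-1)\cdots(t-j+1)}{H(H-1)\cdots(H-j+1)},$$
a polynomial of degree $j$ in $t$. By inclusion and exclusion, the selection indicators of any $q$ blocks have the same joint law under $\pi_0$ and $\pi_1$.

Write $Q_a=(1-\delta)Q_*+\delta Q_a'$ for $a=0,1$, with a common probability law $Q_*$. The data of one component can then be generated as follows. Mark each block independently with probability $\delta$, and independently of the selection. Draw each unmarked block from $Q_*$. Draw a marked block from $Q_1'$ if it is selected, and from $Q_0'$ otherwise.

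Given the marked set, the law of the data depends only on the joint law of the selection indicators in that set. It is thus the same under both priors when at most $q$ blocks are marked. The total variation distance for all $d$ components is therefore at most
$$d\,(H\delta)^{q+1}\le n^{1-c_0(q+1)+o(1)}\longrightarrow0 .\qquad\square$$

\subsection{Proof of Theorem \ref{th1}}

\subsubsection{Upper bound part}
Apply Lemma \ref{up} with $x_l$ a maximizer of $m_l$. By (\ref{bias}), on $\mathcal E$,
$$-a_-\widehat u_l-\rho_l\le\sup\widehat m_l-\max m_l\le(a_++\|K\|_2)\widehat u_l+\rho_l .$$
Projection on $[0,Q]$ preserves these bounds, because $\max m_l\in[0,Q]$. By (\ref{max}) and $(K.3)$,
$$|\widehat M-M(m)|\le\frac{A_1+\epsilon}2\,\widehat U+\sum_l\rho_l+|\overline Y-\mu|\qquad\mbox{on }\mathcal E .$$
Off $\mathcal E$, the error is at most $Cd+|\overline Y-\mu|$. By (\ref{cross}), $E|\overline Y-\mu|\le C\sqrt{d/n}=o(U)$. Thus the error is at most $(A_1+\epsilon)U/2$ plus a nonnegative variable of mean $o(U)$. The same holds for $-m$, and hence for $\|m\|_\infty=\max\{M(m),M(-m)\}$.

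\subsubsection{Lower bound part}
Use Lemma \ref{low} with $i=1$, $c<A_1$ and $\eta_n=1/\log n$. Let $M^*$ be any estimator and $M'$ its projection on $[0,cU]$. The Bayes risk of $M^*$ is at least $E_{\pi_0}M'-o(U)$ under $\pi_0$, and at least $cU-E_{\pi_1}M'$ under $\pi_1$. The two expectations differ by $o(U)$. So one of the Bayes risks is at least $(c/2-o(1))U$.

For $\|m\|_\infty$, add to all the $m_\omega$ a common constant which makes them positive. Letting $c\uparrow A_1$ and $\epsilon\downarrow0$ completes the proof. $\square$

\subsection{Proof of Theorem \ref{th2}}

\subsubsection{Upper bound part}
Choose $r>\varrho(\kappa)$ and $\epsilon>0$ with $c>(A_0+\epsilon)r^\gamma+3\epsilon$. If $\kappa=0$, also require $1+\epsilon<r$. Let $K$ be of type $(0,\epsilon)$. We reject if any of the tests below rejects. Each has level tending to zero.

\medskip
\noindent{\bf Part 1. Preliminary tests.} Write the bound in (\ref{pilot}) as $\eta_n^2d\psi^2$, with $\eta_n\to0$. Reject if $P_1\widetilde m^2>\eta_nd\psi^2$, or if $\sum_l\sup_{x\notin I}|\widehat m_l(x)|>\epsilon\widehat U$. By (\ref{pilot}) and Lemma \ref{up}, the level tends to $0$, and it remains to consider alternatives with
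$$Pm^2\le4\eta_nd\psi^2,\qquad \sum_l\sup_{x\notin I}|m_l(x)|\le2\epsilon U .$$
For these, $\mu=o(U)$ and $\Delta:=\sum_jPm_j^2=o(d\psi^2)$.

Let $x_l^*$ maximize $|m_l|$ on $I$, and let $x_l$ be a nearest point of the grid $\mathcal G=I\cap J^{-1}\mathbb Z$. Take a subinterval of $I$ of length $h$ which contains both points. There, the Taylor polynomial of $m_l$ at $x_l^*$ is bounded by $|m_l(x_l^*)|+C\psi$. By Markov's inequality for polynomials, its derivative is bounded by $C(|m_l(x_l^*)|+\psi)/h$. As $Jh\to\infty$, we get $|m_l(x_l)|\ge(1-o(1))|m_l(x_l^*)|-o(\psi)$. Hence
\begin{equation}\label{grid}
\sum_l|m_l(x_l)|\ge(c-2\epsilon-o(1))U .
\end{equation}

\medskip
\noindent{\bf Part 2. Local statistics.} Put $h_l'=(r^\gamma\widehat u_l/L)^{1/\beta}$. For $x\in\mathcal G$, let $w_{lx}$ be the function $w_a$ in coordinate $l$ for $a=K((\cdot-x)/h_l')/h_l'$. Define
$$y_{lx}=P_3\big((w_{lx}-1)Y\big).$$
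Given the design, these variables are jointly normal, with means $\theta_{lx}$ and known standard deviations $s_{lx}$.

On $\mathcal D_l$ we have $P_3w_{lx}=1$, and the support of $w_{lx}$ has $P_3$-measure at most $Ch$. With (\ref{var}) and the Cauchy--Schwarz inequality, this gives $P_3w_{lx}^2\asymp1/h$ and $P_3|w_{lx}|\le C$. Setting $\tau=\sqrt{2r\lambda}$ and using (\ref{scale}), we obtain
\begin{equation}\label{sd}
s_{lx}^2=\frac{P_3w_{lx}^2-1}{|S_3|}\asymp\frac1{nh},\qquad \tau s_{lx}\le(1+o(1))\|K\|_2\,r^\gamma u_l .
\end{equation}

For coefficients $c_{lx}$, put $v=\sum c_{lx}w_{lx}\in\mathbb V$. For fixed $l$, each point lies in the supports of $O(Jh)$ of the $w_{lx}$. So on $\mathcal D$, by (\ref{cross}), the conditional variance of $\sum c_{lx}y_{lx}$ is
$$\frac{P_3(v-P_3v)^2}{|S_3|}\le\frac Cn\,P(v-Pv)^2\le\frac{CJ}n\sum c_{lx}^2 .$$
The correlation matrix of the $y_{lx}$ thus has norm at most $CJh\le\log n$.

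The means are
$$\theta_{lx}=P_3(w_{lx}m_l)+P_3\Big(w_{lx}\sum_{j\ne l}m_j\Big)-(P_3m-\mu).$$
By $(K.1)$ and (\ref{proj}), the first term is within $(a_-+o(1))r^\gamma u_l$ of $m_l(x)$. Given $(X_{il})_{i\in S_3}$, on $\mathcal D_l$, the second has mean absolute value at most
$$C\Big\|E\Big(\sum_{j\ne l}m_j\Big|X_l\Big)\Big\|_\infty+C\sqrt{\Delta/(nh)},$$
by $(F.3)$. The third has mean absolute value at most $C\sqrt{\Delta/n}$. From (\ref{cross}), (\ref{grid}) and $(K.3)$ we conclude that
$$\sum_l|\theta_{lx_l}|\ge\big(\|K\|_2r^\gamma+\epsilon-o_{\mathbb P}(1)\big)U .$$
Put $z_l=|\theta_{lx_l}|/s_{lx_l}$. By (\ref{sd}), $\sum_l(z_l-\tau)_+\ge d$ with probability tending to $1$. In that case, either some $z_l$ exceeds $\log n$, or at least $d/\log n$ of the $z_l$ exceed $\tau$.

\medskip
\noindent{\bf Part 3. Counting exceedances.} We now condition on the design. There are $e^{(1+\kappa+o(1))\lambda}$ statistics. Reject if some $|y_{lx}|/s_{lx}$ exceeds $\sqrt{2(1+\kappa+\epsilon)\lambda}$. This test has level tending to $0$ and detects the first case. If $\kappa=0$, it also detects the second.

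Let $\kappa>0$. There are $a\ge0$ and $\vartheta$ such that
\begin{equation}\label{expo}
\max\Big\{0,\ \frac{1+\kappa-(\sqrt r+a)^2}2\Big\}<\vartheta<\kappa-a^2 .
\end{equation}
Indeed, since $r>\varrho(\kappa)$, one can take $a$ slightly below $\sqrt\kappa$ if $\kappa\le1/3$, and $a=\sqrt{\varrho(\kappa)}$ if $\kappa>1/3$.

Let $\mathcal C$ be the number of pairs $(l,x)$ with $|y_{lx}|/s_{lx}>(\sqrt r+a)\sqrt{2\lambda}$. Its null mean $\mathcal C_0$ is known, and
$$\mathcal C_0=\exp\{[1+\kappa-(\sqrt r+a)^2+o(1)]\lambda\}.$$
Reject if $\mathcal C>\mathcal C_0+e^{\vartheta\lambda}$. By Fact 4, ${\rm Var}\,\mathcal C\le(\log n)E\mathcal C$ for every $m$. So the level is at most $\mathcal C_0e^{-2\vartheta\lambda}\log n\to0$.

Each exceedance probability increases with $|\theta_{lx}|$. In the second case of Part 2, it follows that $E\mathcal C=\mathcal C_0+\mathcal C_1$, where $\mathcal C_1\ge e^{(\kappa-a^2-o(1))\lambda}$. By Chebyshev's inequality and (\ref{expo}), the probability of acceptance is at most $4(\mathcal C_0+\mathcal C_1)\mathcal C_1^{-2}\log n\to0$.

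\subsubsection{Lower bound part}
Use Part 1 of the proof of Lemma \ref{low}, with $i=0$, $r<r'<\varrho(\kappa)$ and $r^\gamma\phi_1(0)>c$. Put one bump in each component, independently and uniformly among the $N$ cells. By (\ref{active}), $\|m_\omega\|_\infty\ge cU$.

We have $(\sqrt\Lambda-1)^2\le|\Lambda-1|^p$ for $1\le p\le2$. By (\ref{lr}), the squared Hellinger distance between the law of $y$ and its null law is at most
$$\exp\{[\kappa-(p-1)(1-pr')+o(1)]\lambda\}.$$
The maximum of $(p-1)(1-pr')$ over $1<p\le2$ is $1-2r'$ if $r'\le1/3$, and $(1-r')^2/(4r')$ if $1/3\le r'<1$. It exceeds $\kappa$ because $r'<\varrho(\kappa)$. So the distance tends to $0$, and $\mathcal R_n(0,c)\to1$. $\square$

\subsection{Proofs of Theorem \ref{th3} and Corollary \ref{cor}}

If $c<A_0$, apply Lemma \ref{low} with $i=0$ and with $\eta_n/\log n$ in place of $\eta_n$. By Markov's inequality, $\pi_0\{\|m\|_\infty\le\eta_nU\}\to1$. Hence $\mathcal R_n(\eta_n,c)\to1$.

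If $c>A_0+2\epsilon$, take $K$ of type $(0,\epsilon)$ and reject when
$$|\overline Y|+\sum_l\big(\|\widehat m_l\|_\infty-\|K\|_2\widehat u_l\big)_+>\epsilon\widehat U .$$
We always have $|\mu|\le\|m\|_\infty$, $\sum_l\|m_l\|_\infty\le2\|m\|_\infty$ and $\|\overline m_l\|_\infty\le\|K\|_1\|m_l\|_\infty$. So under the null hypothesis the left side is $o_{\mathbb P}(U)$, by Lemma \ref{up}. Under the alternative, apply that lemma at maximizers $x_l$ of $|m_l|$. By (\ref{bias}) and $(K.3)$, the left side is at least $(c-A_0-\epsilon-o_{\mathbb P}(1))U$. This proves Theorem \ref{th3}.

For part (a) of the corollary, the claim on the interval follows from the upper bound part of Theorem \ref{th1}. The claim on the band follows from Lemma \ref{up} and (\ref{bias}), which give $\|\widehat m-m\|_\infty\le(A_0+\epsilon)\widehat U+o_{\mathbb P}(U)$.

For (b), use Lemma \ref{low} with $i=1$, $c>A_1-\epsilon$ and $\eta_n=1/\log n$. Under $\pi_1$, the upper endpoint is at least $cU$ with probability at least $1-\alpha$. The same then holds under $\pi_0$, up to $o(1)$. Under $\pi_0$, the lower endpoint is at most $\sqrt{\eta_n}\,U$ with probability at least $1-\alpha-o(1)$. Both events occur with probability at least $1-2\alpha-o(1)$.

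For (c), repeat this argument with $i=0$, $c>A_0-\epsilon$ and $\eta_n=d_0/(d\log n)$, using as endpoints the suprema of the lower and upper boundaries of the band. Their difference is at most the maximal width, and $\pi_0(\mathcal A(d_0))\to1$. $\square$

\section{Appendix}

We collect the known inequalities used above.

\medskip
\noindent{\bf Fact 1.} (Matrix Chernoff bounds; Tropp, 2012.) Let $Z_i\in\mathbb R^N$ be independent, with $|Z_i|^2\le R$. Let $S=\sum Z_iZ_i^T$ and $0<\eta<1$. If all eigenvalues of $ES$ are at most $t$, those of $S$ are at most $(1+\eta)t$, except with probability at most $Ne^{-\eta^2t/(3R)}$. If all eigenvalues of $ES$ are at least $t$, those of $S$ are at least $(1-\eta)t$, with the same bound on the exceptional probability.

\medskip
\noindent{\bf Fact 2.} (See Boucheron, Lugosi and Massart, 2013, Chapter 2.) Let $Z_1,\dots,Z_N$, $N\ge2$, be centred, with variances at most $v$. If each is a sum of independent centred terms bounded by $t$, then $E\max|Z_j|\le C(\sqrt{v\log N}+t\log N)$. If each is normal, integration of the union bound gives $E(\max|Z_j|-\sqrt{2v\log N})_+\le C\sqrt v$.

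\medskip
\noindent{\bf Fact 3.} (von Bahr and Esseen, 1965.) For independent centred $Z_j$ and $1\le p\le2$, $E|\sum Z_j|^p\le2\sum E|Z_j|^p$.

\medskip
\noindent{\bf Fact 4.} (See Guo and Zhang, 2022.) If $(Z_j)$ is a normal vector with correlation matrix $\Gamma$, then for square integrable $F_j(Z_j)$,
$${\rm Var}\sum_jF_j(Z_j)\le\|\Gamma\|\sum_j{\rm Var}\,F_j(Z_j).$$
To see this, expand each $F_j$ in Hermite polynomials. The terms of degree $p$ involve the entrywise $p$th power of $\Gamma$, whose norm is at most $\|\Gamma\|$ by the Schur product theorem.

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} 36.

Bertin, K. (2004). {\it Estimation asymptotiquement exacte en norme sup de fonctions multidimensionnelles.} Thesis, Universit\'e Paris 6.

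Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. {\it CRYPTO 2016.}

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities.} Oxford University Press.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. {\it Ann. Statist.} 32.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} 39.

Debbarh, M. (2007). Some uniform limit results in additive regression model. arXiv preprint.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. {\it Probab. Theory Related Fields} 99.

Donoho, D. L. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} 32.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

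Ga\"{\i}ffas, S. (2007). Sharp estimation in sup norm with random design. {\it Statist. Probab. Lett.} 77.

Gayraud, G. and Ingster, Yu. (2012). Detection of sparse additive functions. {\it Electron. J. Stat.} 6.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. {\it Ann. Statist.} 49.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. {\it Stochastic Process. Appl.} 150.

Horowitz, J., Klemel\"a, J. and Mammen, E. (2006). Optimal estimation in additive regression models. {\it Bernoulli} 12.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} 6.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

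Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. {\it Theory Probab. Appl.} 38.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Lepski, O. V. (1993). Estimation of the maximum of a nonparametric signal to within a constant. {\it Theory Probab. Appl.} 38.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} 113.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. {\it Probab. Theory Related Fields} 117.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. {\it Comput. Complexity} 4.

Stone, C. J. (1985). Additive regression and other nonparametric models. {\it Ann. Statist.} 13.

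Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12.

}
\end{document}
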